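\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vvec}{vec}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\hG}{\hat{\mathbf{G}}}
\newcommand{\tG}{\tilde{\mathbf{G}}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\PP}{\mathbf{P}}
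\newcommand{\Q}{\mathbf{Q}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\title{The Sample Complexity of Learning Entangled Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much data is needed to learn an operator-valued kernel that is not separable. The data are $m$ independent realizations of a centered Gaussian process with $p$ outputs, all observed at the same $n$ inputs. The answer is governed by the Schmidt number $s$ of the kernel matrix, a measure of entanglement that equals one exactly for sums of separable kernels. In relative squared Frobenius error the minimax risk is of order $\min\{1,\sqrt{s(n+p)/m},\,np/m\}$. Thus a sum of arbitrarily many separable kernels can be learned to fixed accuracy from $O(n+p)$ realizations, while a general entangled kernel requires order $np$. Up to logarithmic factors, the same rate holds for a bounded affine-invariant loss, for nonsingular kernel matrices of any condition number. It also holds, again up to logarithms, for the excess leave-one-out risk of kernel ridge regression at bounded signal-to-noise ratio. Finally, assume the tensor PCA conjecture and let $n=p$. Then for no $\delta>0$ can a polynomial-time method reach small constant error in any of these losses from $(np)^{1-\delta}$ realizations, even when $s=1$.
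\end{abstract}

\section{Introduction}

Many prediction problems have several outputs that are best learned together. Operator-valued kernels give a common language for such problems \citep{mp05,arl12}. The kernel states how each output at one input is related to each output at another, and since these relations are rarely known beforehand, it has to be learned. Most methods learn a separable kernel, the product of a scalar kernel and a fixed output matrix \citep{d11}, or a weighted sum of a few given separable kernels \citep{k12}.

\citet{hk21} went further. Drawing on quantum information, they introduced entangled kernels and learned them by maximizing alignment with the labels. They placed no separability constraint on the search, in the hope that the data would reveal whether entanglement is present, and they asked about the effect of the rank of the kernel. Their proposal raises a basic question: how much data does it take to learn an entangled kernel, and how much is saved when the kernel has little or no entanglement?

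Counting parameters suggests that little is saved. On $n$ inputs and $p$ outputs, the sums of separable kernels form a cone of dimension $n(n+1)p(p+1)/4$, which is at least half the dimension of the cone of all kernel matrices. One realization of the labels consists of $np$ numbers, so both classes seem to need order $np$ realizations. We show that this count is wrong by a factor of $\min(n,p)$. We also give evidence that it is essentially right for efficient algorithms.

Throughout, the labels are $m$ independent centered Gaussian vectors on a fixed set of inputs. The contributions are the following.
\begin{itemize}
\item We grade kernels by their Schmidt number $s$. For kernel matrices of Schmidt number at most $s$ and rank at most $r$, where $r\ge4$, we prove that the minimax relative squared Frobenius error is of order
\[
\min\Big\{1,\ \sqrt{s(n+p)/m},\ r/m\Big\}.
\]
Whenever this is below a small constant, an alignment method attains it without knowing $s$ or $r$. The number of terms in the kernel plays no role.

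\item Frobenius error ignores small eigenvalues, of which kernel matrices have many. We give a second estimator that is accurate in the multiplicative sense in all but a small fraction of directions. It needs $O(s(n+p)\log np)$ realizations for every nonsingular kernel matrix, however ill-conditioned.

\item At bounded signal-to-noise ratio, we show that order $s(n+p)$ realizations, up to logarithms, are necessary and sufficient to learn a kernel whose leave-one-out predictions on a new realization are nearly as good as those of the true kernel.

\item For $n=p$, we show that a polynomial-time method learning sums of separable kernels from $(np)^{1-\delta}$ realizations, in any of these three senses, would refute the tensor PCA conjecture. Under that conjecture, allowing unrestricted entanglement costs an efficient learner almost nothing in the worst case.
\end{itemize}

Section~\ref{sec:back} recalls the background. Section~\ref{sec:problem} states the learning problem and reviews earlier results. Section~\ref{sec:class} introduces kernels of bounded Schmidt number. Section~\ref{sec:learn} presents the estimators and the matching lower bounds, and Section~\ref{sec:comp} treats efficient algorithms. Section~\ref{sec:concl} concludes, and the longer proofs are in the appendices.

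\subsection{Notation}

There are $n\ge2$ inputs, $p\ge2$ outputs and $m$ realizations, and $1\le s\le\min(n,p)$. We abbreviate
\[
d=np,\qquad h=s(n+p),\qquad \varrho=\min\{1,\sqrt{h/m},\,d/m\},
\]
and note that $h\le2d$. A $d\times d$ matrix is viewed as an $n\times n$ array of $p\times p$ blocks, and $\bd(\A)$ is its block-diagonal part. We write $\A\ge0$ for positive semi-definite (psd) matrices, $\A>0$ for positive definite ones, $\|\cdot\|$ for the operator norm and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. For $\W>0$ and symmetric $\A,\B$, let
\[
\langle\A,\B\rangle_\W=\tr(\W^{-1}\A\W^{-1}\B),\qquad \|\A\|_\W=\|\W^{-1/2}\A\W^{-1/2}\|_F .
\]
If $\W\ge a\W'$ with $a>0$, then $\|\A\|_\W\le a^{-1}\|\A\|_{\W'}$. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

\section{Background}\label{sec:back}

We recall one notion from quantum information and two facts about operator-valued kernels.

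\subsection{Entanglement and Schmidt Number}

A vector in $\R^n\otimes\R^p$ can be written as $\vvec(\mathbf V)$ for a $p\times n$ matrix $\mathbf V$. The rank of $\mathbf V$ is the \emph{Schmidt rank} of the vector, and it equals one for product vectors $\mathbf a\otimes\mathbf b$. \citet{th00} defined the \emph{Schmidt number} of a mixed state as the least $s$ for which the state is a mixture of pure states of Schmidt rank at most $s$. States of Schmidt number one are the unentangled ones. We use these notions over the real numbers.

\subsection{Learning with Operator-valued Kernels}

A kernel $K$ with values in $\R^{p\times p}$ has, on inputs $\x_1,\dots,\x_n$, the psd kernel matrix $[K(\x_i,\x_j)]_{i,j}$ of size $d\times d$. \citet{hk21} learn kernels in the Choi--Kraus form
\begin{equation}\label{eq:kraus}
K(\x,\z)=\sum_{l=1}^r\M_l\,\phi(\x)\phi(\z)^\top\M_l^\top .
\end{equation}
With $\boldsymbol\Phi=[\phi(\x_1),\dots,\phi(\x_n)]$, the kernel matrix of \eqref{eq:kraus} is $\sum_l\vvec(\M_l\boldsymbol\Phi)\vvec(\M_l\boldsymbol\Phi)^\top$. Its rank is at most the Kraus rank $r$.

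For $\A>0$ define
\begin{equation}\label{eq:loo}
\B(\A)=\I-\bd(\A^{-1})^{-1}\A^{-1}.
\end{equation}
This matrix has zero diagonal blocks. By block inversion, the $i$th block of $\B(\A)\y$ is $\A_{i,-i}\A_{-i,-i}^{-1}\y_{-i}$, and $\bd(\A^{-1})^{-1}\le\bd(\A)$. If $\A$ is a kernel matrix plus $\I$, this block is the prediction at $\x_i$ of kernel ridge regression trained on the other $n-1$ inputs. If $\y\sim\mathcal N(0,\A)$, it is the Bayes prediction $\E[\y_i\mid\y_{-i}]$.

\section{Learning Operator-valued Kernels}\label{sec:problem}

\subsection{The Problem}

We observe independent label vectors $\y^{(1)},\dots,\y^{(m)}\sim\mathcal N(0,\G)$ in $\R^d$. They may be repeated experiments, or related tasks on the same inputs. We write
\[
\Sm=\frac1m\sum_{j=1}^m\y^{(j)}\y^{(j)\top}.
\]
An estimator returns a psd matrix $\hG$, which we judge in three ways.

\begin{definition}[losses]
The \emph{Frobenius}, \emph{relative} and \emph{prediction} losses are
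\begin{align*}
L_F(\hG,\G)&=\|\hG-\G\|_F^2\,/\,\|\G\|_F^2 &&(\G\ne0),\\
L_R(\hG,\G)&=\frac1d\sum_{i=1}^d\Big(\frac{\theta_i-1}{\theta_i+1}\Big)^2 &&(\G>0),\\
L_P(\hG,\G)&=\frac1d\,\big\|(\B(\hG)-\B(\G))\G^{1/2}\big\|_F^2 &&(\G,\hG>0),
\end{align*}
where $\theta_1,\dots,\theta_d$ are the eigenvalues of $\G^{-1}\hG$.
\end{definition}

The first loss controls the uncentered alignment $\langle\hG,\G\rangle/(\|\hG\|_F\|\G\|_F)$, whose square is at least $1-L_F$. The second is unchanged by every invertible linear transformation of the labels, and it is small exactly when most $\theta_i$ are close to one. The third is the excess squared error per label, over the Bayes predictor, of leave-one-out prediction with $\hG$ on a fresh realization.

\subsection{Separable Kernels and Short Sums}

For a single Kronecker product, \citet{f21} obtained nearly optimal bounds that do not depend on the condition number, using geodesic convexity of the likelihood. For a sum of $k$ Kronecker products, \citet{th13} gave a penalized estimator whose squared Frobenius error is essentially of order $k(n^2+p^2)/m$ when the spectrum is bounded; \citet{pr24} gave dimension-free bounds. A general sum needs $k$ of order $\min(n,p)^2$, and the former bound is then no better than the error $d^2/m$ of $\Sm$ itself.

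\subsection{Long Sums and Entangled Kernels}

\citet{sh23} studied covariances that are arbitrary sums of psd Kronecker products. They showed that a typical covariance is not of this form and that finding the nearest one is NP-hard. That is a worst-case statement about one optimization problem, and it does not exclude efficient estimators of other kinds. \citet{hk21} bounded the Rademacher complexity of norm-bounded predictors built on \eqref{eq:kraus}, and \citet{k20} analyzed regression with maps of low Kraus rank. Neither work gives rates for estimating the kernel in terms of its entanglement. In the different model of measurements on quantum states, \citet{bo19} gave lower bounds for testing separability.

\section{Kernels of Bounded Schmidt Number}\label{sec:class}

\begin{definition}[Schmidt number of a kernel matrix]
Let $\cV_s$ be the set of vectors $\vvec(\mathbf V)$ with $\mathbf V\in\R^{p\times n}$ of rank at most $s$. Let $\cC_s$ be the set of finite sums $\sum_l\vv_l\vv_l^\top$ with $\vv_l\in\cV_s$. The Schmidt number of $\G\ge0$ is the least $s$ with $\G\in\cC_s$.
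\end{definition}

The set $\cC_s$ is a closed convex cone, since its elements of unit trace form the convex hull of a compact set. The cone $\cC_{\min(n,p)}$ contains every psd matrix. A kernel \eqref{eq:kraus} has Schmidt number at most $s$ if every $\M_l$ has rank at most $s$, however many terms there are.

\begin{example}[sums of separable kernels]
Diagonalizing the factors shows that $\cC_1$ consists exactly of the matrices $\sum_l\mathbf K_l\otimes\mathbf T_l$ with psd factors. In particular, adding noise of covariance $\I_n\otimes\boldsymbol\Sigma$ does not increase the Schmidt number.
\end{example}

\begin{example}[translation-invariant kernels]
By Bochner's theorem, the kernel matrix of a continuous translation-invariant kernel on a Euclidean space is a limit of sums of matrices $\operatorname{Re}(\mathbf w\mathbf w^*)$, with $\mathbf w$ a complex product vector. The real and imaginary parts of $\mathbf w$ lie in $\cV_2$. Hence the Schmidt number is at most two.
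\end{example}

\begin{example}[rank and Schmidt number differ]
If $\phi(\x)\in\R^p$, the kernel $\phi(\x)\phi(\z)^\top$ has Kraus rank one and Schmidt number $\rank\boldsymbol\Phi$. The identity matrix has rank $d$ and Schmidt number one.
\end{example}

Although $\cC_s$ has dimension of order $d^2$, its extreme rays depend on only $h$ parameters. This is the reason why sets of weakly entangled states have small mean width \citep{as06,swz11}. We need a multiplicative form of that fact, proved in Appendix~\ref{app:dev}.

\begin{lemma}[relative deviation]\label{lem:dev}
Fix any $\G\ge0$ and $\W>0$, and let $m\ge h$. There is a random variable $\gamma\ge0$ with $\E(\gamma+\gamma^2)\le C\sqrt{h/m}$ such that
\[
|\langle\A,\Sm-\G\rangle_\W|\le\gamma\,\langle\A,\G\rangle_\W\qquad\text{for all }\A\in\cC_s .
\]
\end{lemma}

As in nonnegative least squares \citep{sl13}, the constraint then regularizes the problem without any penalty.

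\begin{lemma}[projection]\label{lem:proj}
Fix $\G\ge0$ and $\W>0$. Let $\cK\subseteq\cC_s$ be a closed convex set that is a cone or contains $\G$, and let $\Pi$ be the projection onto $\cK$ in the norm $\|\cdot\|_\W$. Then
\[
\E\|\Pi\Sm-\Pi\G\|_\W^2\le\beta\,\|\G\|_\W^2
\]
holds with $\beta=(\rank\G+1)/m$. If $m\ge h$, it also holds with $\beta=C\sqrt{h/m}$.
\end{lemma}

\begin{proof}
The projection is nonexpansive, and $m\,\E\|\Sm-\G\|_\W^2=(\tr\W^{-1}\G)^2+\|\G\|_\W^2$. The Cauchy--Schwarz inequality gives the first claim.

For the second, put $a=\|\Pi\Sm-\Pi\G\|_\W$ and $g=\|\G\|_\W$. Either assumption on $\cK$ gives $\|\Pi\G\|_\W\le g$. Projections onto convex sets satisfy $a^2\le\langle\Pi\Sm-\Pi\G,\Sm-\G\rangle_\W$. Applying Lemma~\ref{lem:dev} to $\Pi\Sm$ and to $\Pi\G$ separately gives
\[
a^2\le\gamma\,\langle\Pi\Sm+\Pi\G,\G\rangle_\W\le\gamma g(a+2g).
\]
Hence $a^2\le(\gamma^2+4\gamma)g^2$.
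\end{proof}

\section{Learning Kernels of Bounded Schmidt Number}\label{sec:learn}

We give one estimator for each loss and then a common lower bound. For prediction we use the class
\[
\cK_{s,\kappa}=\{\I+\G_0:\ \G_0\in\cC_s,\ \bd(\G_0)\le\kappa\I\},\qquad\kappa\ge1 .
\]
It describes a kernel with $K(\x_i,\x_i)\le\kappa\I_p$ observed in noise of unit variance. Table~\ref{tab:rates} collects the results.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
loss & class of $\G$ & lower bound & upper bound\\
\midrule
$L_F$ & $\G\in\cC_s$, $\G\ne0$ & $c\varrho$ & $C\varrho$\\
$L_R$ & $\G\in\cC_s$, $\G>0$ & $c\varrho$ & $C\varrho\sqrt{\log d}$\\
$L_P$ & $\G\in\cK_{s,\kappa}$ & $c\varrho$ & $C\varrho\,\kappa^2\log^3(n\kappa m)$\\
\bottomrule
\end{tabular}
\caption{Minimax expected loss, with $\varrho=\min\{1,\sqrt{s(n+p)/m},\,np/m\}$.}\label{tab:rates}
\end{table}

\subsection{Alignment}

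The Frobenius projection of $\Sm$ onto $\cC_s$ is, up to scale, the matrix in $\cC_s$ that is best aligned with $\Sm$, in the sense of \citet{c02}. For $m=1$ and $s=\min(n,p)$ this criterion is the second alignment term of \citet{hk21}, without centering.

To choose $s$, split the realizations into two halves with empirical matrices $\Sm_1$ and $\Sm_2$. Let $\hG_s$ be the Frobenius projection of $\Sm_1$ onto $\cC_s$. Return the matrix $\hG$ among $\hG_1,\dots,\hG_{\min(n,p)}$ that is nearest to $\Sm_2$ in Frobenius norm.

\begin{theorem}[alignment adapts to entanglement]\label{th:align}
Let $m\ge2$ and let $\G\ne0$ be any psd matrix. Then $\E L_F(\hG,\G)\le C\rank(\G)/m$. Moreover, for every $s$ with $2s(n+p)\le m$,
\[
\E L_F(\hG,\G)\le C\min_{\A\in\cC_s}L_F(\A,\G)+C\sqrt{\frac{s(n+p)}{m}} .
\]
\end{theorem}

\begin{proof}
Fix $s$ and put $a=\|\hG-\G\|_F$ and $b=\|\hG_s-\G\|_F$. Let $\zeta$ be the maximum of $|\langle\mathbf U,\Sm_2-\G\rangle|$ over the matrices $\mathbf U=(\hG_{s'}-\hG_s)/\|\hG_{s'}-\hG_s\|_F$, with $0/0=0$. The choice of $\hG$ gives
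\[
a^2\le b^2+2\langle\hG-\hG_s,\Sm_2-\G\rangle\le b^2+2\zeta(a+b),
\]
so $a\le b+2\zeta$. Given $\Sm_1$, each $\langle\mathbf U,\Sm_2-\G\rangle$ is centered with variance at most $C\|\G\|^2/m$. Also $\zeta\le\|\Sm_2-\G\|_F$. Therefore
\[
\E\zeta^2\le C\min\{n,p,\rank\G\}\,\|\G\|_F^2/m .
\]
It remains to bound $\E b^2$ by Lemma~\ref{lem:proj} with $\W=\I$ and the triangle inequality. For the first claim, take $s=\min(n,p)$.
\end{proof}

The zero matrix has loss one. Together with Theorem~\ref{th:align}, this gives the minimax upper bound $C\min\{1,\sqrt{h/m},r/m\}$ for matrices in $\cC_s$ of rank at most $r$.

\subsection{Ill-conditioned Kernels}

For the relative loss one would like to apply Lemma~\ref{lem:proj} with $\W=\G$, which is unknown. The matrix $\Sm$ cannot replace it, because $\Sm$ is singular when $m<d$. We instead compare candidates in pairs.

Let $\eps=(h\log d/m)^{1/4}$. Let $\cF$ be the set of positive definite matrices that are sums of $\lceil d/\eps^2\rceil$ terms $\vv\vv^\top$ with $\vv\in\cV_s$. Fix the scale of the candidates by setting
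\[
\cF_\Sm=\{\A\in\cF:\ \tr(\A^{-1}\Sm)=d\}.
\]
On $\cF_\Sm$, maximum likelihood prefers the smallest determinant, a criterion that a single direction orthogonal to the data can dominate. We limit the influence of each direction by using
\[
\Psi(\A,\B)=\tr\big[(\A+\B)^{-1}(\B-\A)\big]=\sum_i\tanh\big(\tfrac12\log\theta_i\big),
\]
where the $\theta_i$ are the eigenvalues of $\A^{-1}\B$. The estimator $\hG$ is any $\B\in\cF_\Sm$ that minimizes $\sup_{\A\in\cF_\Sm}\Psi(\A,\B)$ to within $\eps^2d$. This objective is continuous in $\B$, so the choice can be made measurably from a countable dense set.

The construction is modeled on $\rho$-estimation \citep{bbs17}. There the influence of each observation is bounded. Here it is the influence of each direction, which lets one realization count as $d$ observations.

\begin{theorem}[learning without a condition number]\label{th:rel}
Let $\G\in\cC_s$ be positive definite, and suppose $\eps^2\le\min\{1,d/m\}$. Then
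\[
\E L_R(\hG,\G)\le C\sqrt{\frac{s(n+p)\log(np)}{m}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:rel}. In the remaining cases one can use $\Sm$. Indeed $L_R\le1$ always, and $\E L_R(\Sm,\G)\le\E\|\Sm-\G\|_\G^2/d=(d+1)/m$. This gives the second upper bound in Table~\ref{tab:rates}.

\subsection{Prediction}

Neither result yet gives the required bound on the prediction loss. A matrix in $\cK_{s,\kappa}$ may have eigenvalues of order $n\kappa$, and underestimating a few of them can spoil all predictions. Algorithm~\ref{alg} repeats the alignment step, each time in the geometry of the previous estimate. Repeated preconditioning of this kind is used in private covariance estimation by \citet{klsu19}.

\begin{algorithm}[t]
\caption{Reweighted alignment}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $m$ realizations, $s$, $\kappa$
\STATE Set $T=\lceil\log_2(n\kappa m)\rceil$ and $\W_0=(1+n\kappa)\I$
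\STATE If $m<C_0hT$, where $C_0$ is a large universal constant, return $\hG=\I$
\FOR{$t=1,\dots,T$}
\STATE Form $\Sm_t$ from $\lfloor m/T\rfloor$ unused realizations
\STATE $\hG_t=\arg\min\{\|\A-\Sm_t\|_{\W_{t-1}}:\ \A\in\cK_{s,\kappa}\}$
\STATE $\W_t=(\W_{t-1}+\hG_t)/2$
\ENDFOR
\STATE \textbf{Return} $\hG=\W_T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[excess risk of the learned kernel]\label{th:pred}
For every $\G\in\cK_{s,\kappa}$, the output of Algorithm~\ref{alg} satisfies $\hG-\I\in\cC_s$ and
\[
\E L_P(\hG,\G)\le C\kappa^2\varrho\,\log^3(n\kappa m).
\]
\end{theorem}

The proof is in Appendix~\ref{app:pred}.

\subsection{Lower Bounds}

\begin{theorem}[minimax lower bounds]\label{th:lower}
Let $L$ be any of $L_F,L_R,L_P$. Every estimator satisfies
\[
\sup_{\G\in\cK_{s,1}}\E L(\hG,\G)\ge c\varrho .
\]
Moreover, for $4\le r\le d$, every estimator satisfies
\[
\sup_{\G\in\cC_s,\ 1\le\rank\G\le r}\E L_F(\hG,\G)\ge c\min\{1,\sqrt{h/m},\,r/m\}.
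\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. At small fixed Frobenius accuracy, the sample complexity is therefore of order $\min\{r,\,s(n+p)\}$. In particular, restricting the Kraus rank improves the worst-case order only once the rank falls below $s(n+p)$.

\section{The Cost of Efficient Learning}\label{sec:comp}

We do not claim that the estimators above can be computed efficiently when $s$ is small. The matrix $\Sm$ can, and it has small loss $L_F$ and $L_R$ for every kernel once $m$ is a large multiple of $d$. We now show that this is close to the best an efficient method can do, under a standard conjecture. Algorithms are randomized, use real arithmetic and may draw Gaussian variables.

\begin{conjecture}[tensor PCA]\label{conj}
Fix an integer $k\ge3$ and $\alpha>0$. Let $\Z\in(\R^N)^{\otimes k}$ have independent standard Gaussian entries, and let $\uu$ be a uniformly random unit vector in $\R^N$. No polynomial-time algorithm distinguishes $\Z$ from $N^{k/4-\alpha}\uu^{\otimes k}+\Z$ with error probability tending to zero.
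\end{conjecture}

The model is due to \citet{mr14}. Evidence for the threshold comes from sum-of-squares and low-degree lower bounds \citep{hss15,kwb19}, and from a reduction from a hypergraph variant of planted clique \citep{bb20}. Some of these works draw $\uu$ from the normalized hypercube. Our reduction works for every unit vector $\uu$.

\begin{theorem}[hardness for sums of separable kernels]\label{th:hard}
There is a universal constant $c_0>0$ with the following property. Let $\delta>0$ and $n=p$, and let $L$ be any of $L_F,L_R,L_P$. Suppose that a polynomial-time estimator using $m=\lceil d^{1-\delta}\rceil$ realizations satisfies
\[
\sup_{\G\in\cK_{1,2}}\E L(\hG,\G)\le c_0
\]
for all large $n$. Then Conjecture~\ref{conj} is false.
\end{theorem}

The estimator is not required to return a sum of separable kernels. Without the time restriction, $\sqrt d$ realizations suffice up to logarithmic factors. The proof, in Appendix~\ref{app:hard}, is an average-case reduction in the tradition of \citet{br13}. It hides the unknown spike among $d-1$ random product vectors. The learner cannot tell which of them is the unknown one, so its output is correlated with all of them. Averaging a few runs with fresh decoys leaves only the spike.

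\section{Conclusion}\label{sec:concl}

The Schmidt number measures how hard an operator-valued kernel is to learn: each unit costs order $n+p$ realizations, whatever the number of terms. Alignment with a held-out sample adapts to it, which gives a precise form to the hope of \citet{hk21} that the amount of entanglement can be left to the data. Their choice to search over all kernels is also supported, since under the tensor PCA conjecture an efficient learner gains no power of $n=p$ from knowing that there is no entanglement.

The results concern Gaussian labels on a common set of inputs, and the lower bounds are worst-case statements. They do not preclude useful kernel learning from one realization under further assumptions. We have not determined whether the logarithmic factors in Table~\ref{tab:rates} are necessary, nor the optimal dependence on $\kappa$. Realizations observed at different inputs are a natural next case.

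\appendix

\section{Proof of Lemma~\ref{lem:dev} (relative deviation)}\label{app:dev}

We use two known results.
\begin{enumerate}
\item[(i)] For $M\ge q$, any $M$ real polynomials of degree at most $k$ in $q$ variables realize at most $(4ekM/q)^q$ sign patterns in $\{-1,1\}^M$ \citep{w68}.
\item[(ii)] Let $\boldsymbol\Gamma$ be an $m\times d$ standard Gaussian matrix, and let $\mathcal T$ be a subset of the unit sphere with Gaussian width $w$. For $u\ge1$, with probability at least $1-2e^{-u^2}$,
\[
\sup_{\mathbf t\in\mathcal T}\big|\|\boldsymbol\Gamma\mathbf t\|-\sqrt m\big|\le C(w+u)
\]
\citep{lmpv17}.
\end{enumerate}
The next lemma follows from (i) by a classical packing argument; see \citet{zk23} for related bounds. What matters to us is that it does not depend on the coefficients of the polynomials.

\begin{lemma}[covering polynomial images]\label{lem:cover}
Let $F$ be a polynomial map of degree at most $k\ge1$ from $\R^q$ to a Euclidean space, and let $0<t\le1$. The set $\{F(\z)/\|F(\z)\|:F(\z)\ne0\}$ contains a $t$-net of cardinality at most $(Ck/t)^{2q}$.
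\end{lemma}

\begin{proof}
It suffices to bound the cardinality $P$ of a finite $t$-separated subset. We may assume $x=(\log P)/q\ge1$. A standard Gaussian vector has inner products of opposite sign with two given points of the subset with probability at least $t/\pi$. Draw $M=\lceil2\pi(\log P)/t\rceil$ such vectors $\mathbf g_i$, and note that $q\le M\le8qx/t$. The expected number of pairs separated by none of them is at most $\binom P2e^{-Mt/\pi}\le1/2$. So for some choice the polynomials $\langle\mathbf g_i,F(\z)\rangle$ realize $P$ distinct sign patterns. By (i),
\[
x\le\log(32ek/t)+\log x\le\log(32ek/t)+x/2 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Write $\Sm=\G^{1/2}\boldsymbol\Gamma^\top\boldsymbol\Gamma\G^{1/2}/m$. Let $\mathcal T$ consist of the normalizations of the nonzero vectors $\G^{1/2}\W^{-1}\vv$ with $\vv\in\cV_s$. Factoring a matrix of rank at most $s$ shows that $\cV_s$ is the image of a quadratic map on $\R^h$. By Lemma~\ref{lem:cover} and Dudley's entropy bound, $\mathcal T$ has Gaussian width at most $C\sqrt h$.

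Let $\xi=\sup_{\mathcal T}|\,\|\boldsymbol\Gamma\mathbf t\|/\sqrt m-1|$ and $\gamma=2\xi+\xi^2$. By (ii), $\E\xi^j\le C(h/m)^{j/2}$ for $1\le j\le4$, which gives the moment bound. For $\vv\in\cV_s$ and $\uu=\W^{-1}\vv$ we have $|\uu^\top(\Sm-\G)\uu|\le\gamma\,\uu^\top\G\uu$. This is the claim for $\A=\vv\vv^\top$. The general case follows by summation.
\end{proof}

\section{Proof of Theorem~\ref{th:rel} (learning without a condition number)}\label{app:rel}

We use two further results.
\begin{enumerate}
\item[(iii)] Let $\G=\sum_l\vv_l\vv_l^\top$ be a $d\times d$ matrix and $0<\eps<1$. There are weights $w_l\ge0$, at most $\lceil d/\eps^2\rceil$ of them nonzero, such that $(1-\eps)^2\G\le\sum_lw_l\vv_l\vv_l^\top\le(1+\eps)^2\G$ \citep{bss12}.
\item[(iv)] Let $\Sm'$ be the empirical second-moment matrix of $m$ samples from $\mathcal N(0,\G')$, and let $\M$ be symmetric. With probability at least $1-2e^{-u}$,
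\[
|\langle\M,\Sm'-\G'\rangle|\le C\|\G'\|\big(\|\M\|_F\sqrt{u/m}+\|\M\|\,u/m\big).
\]
This is the Hanson--Wright inequality \citep[Theorem~6.2.1]{v18}.
\end{enumerate}

Since $L_R\le1$, we may assume that $\eps$ is below a small universal constant. The assumption $\eps^2\le d/m$ gives $\eps^2d\ge\eps^4m=h\log d\ge1$.

\paragraph{A reference candidate.} By (iii) there is a deterministic $\tG\in\cF$ with $(1-\eps)^2\G\le\tG\le(1+\eps)^2\G$. For any matrix $\A$ write $\A'=\tG^{-1/2}\A\tG^{-1/2}$. Then $\|\G'-\I\|\le C\eps$. Put $\tau=\tr(\Sm')/d$, so that $\tau\tG\in\cF_\Sm$.

\paragraph{A uniform bound.} Consider the deterministic set
\[
\mathcal M=\{4\RR^2-\I:\ \RR=(\I+\A')^{-1},\ \A\in\cF\}.
\]
Its elements have operator norm at most $3$. The entries of $\A'$ are polynomials of degree $4$ in $q=h\lceil d/\eps^2\rceil$ variables. So the pair $(\RR,1)$ is a positive multiple of $(\operatorname{adj}(\I+\A'),\det(\I+\A'))$, which is polynomial of degree at most $4d$.

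Let two such pairs $(\RR_1,1)$ and $(\RR_2,1)$ have norms $a_1,a_2\le\sqrt{d+1}$, and let their normalizations be within distance $t$. The identity
\[
\RR_1-\RR_2=a_1\big[(\RR_1/a_1-\RR_2/a_2)-(1/a_1-1/a_2)\RR_2\big]
\]
and the Cauchy--Schwarz inequality give $\|\RR_1-\RR_2\|_F\le a_1a_2t\le2dt$. Hence $\|4\RR_1^2-4\RR_2^2\|_F\le16dt$. Lemma~\ref{lem:cover} with $t=1/(16d^2)$ shows that $\mathcal M$ contains a $(1/d)$-net, in Frobenius norm, whose cardinality has logarithm at most $Cq\log d\le C\eps^2dm$.

Apply (iv) to $\I$ and to each element of the net, with $u$ a large multiple of $\eps^2dm$. Outside an event of probability at most $e^{-\eps^2dm}\le\eps^2$, all these matrices satisfy
\begin{equation}\label{eq:unif}
|\langle\M,\Sm'-\G'\rangle|\le C\eps\sqrt d\,\|\M\|_F+C\eps^2d .
\end{equation}
We assume this from now on. The case $\M=\I$ gives $|\tau-1|\le C\eps$, and hence $\|\Sm'-\G'\|_F\le\tr\Sm'+\tr\G'\le Cd$. Moving $\M$ by $1/d$ therefore changes each side of \eqref{eq:unif} by at most $C\le C\eps^2d$. So \eqref{eq:unif} holds on all of $\mathcal M$.

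\paragraph{Comparison with the reference.} Take $\A\in\cF_\Sm$ and put $\X=(\A/\tau)'$. Then $\tr(\X^{-1}\Sm')=\tau d=\tr\Sm'$. Define
\[
\Z=(\I-\X)(\I+\X)^{-1},\qquad \M=2\Z+\Z^2=4(\I+\X)^{-2}-\I .
\]
Since $\cF$ is invariant under scaling, $\M\in\mathcal M$. Also
\[
\tr\Z=\Psi(\A,\tau\tG),\qquad\|\Z\|_F^2=d\,L_R(\A,\tau\tG),\qquad\|\M\|_F\le3\|\Z\|_F .
\]
If $x>0$ and $z=(1-x)/(1+x)$, then $1/x-1=2z+2z^2/(1-z)\ge2z+z^2$. Thus $\M\le\X^{-1}-\I$, and so $\langle\M,\Sm'\rangle\le0$. By \eqref{eq:unif},
\[
2\tr\Z+\|\Z\|_F^2=\tr\M\le\langle\M,\I-\G'\rangle+\langle\M,\G'-\Sm'\rangle\le C\eps\sqrt d\,\|\Z\|_F+C\eps^2d .
\]
Absorbing the term linear in $\|\Z\|_F$, we obtain
\begin{equation}\label{eq:key}
\Psi(\A,\tau\tG)\le C\eps^2d-\frac d4L_R(\A,\tau\tG)\qquad\text{for all }\A\in\cF_\Sm .
\end{equation}

\paragraph{The winner.} By \eqref{eq:key}, the objective at $\tau\tG$ is at most $C\eps^2d$. The same then holds at $\hG$, so $\Psi(\tau\tG,\hG)\le C\eps^2d$. Since $\Psi$ is antisymmetric, \eqref{eq:key} with $\A=\hG$ gives $L_R(\hG,\tau\tG)\le C\eps^2$.

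Finally, $e^{-C\eps}\G\le\tau\tG\le e^{C\eps}\G$. By the min-max principle, replacing $\tau\tG$ with $\G$ multiplies each ordered eigenvalue $\theta_i$ by a factor in $[e^{-C\eps},e^{C\eps}]$. This changes $(\theta_i-1)/(\theta_i+1)=\tanh(\frac12\log\theta_i)$ by at most $C\eps$. Thus $L_R(\hG,\G)\le C\eps^2$. The exceptional event adds at most $\eps^2$ to the expectation. \qed

\section{Proof of Theorem~\ref{th:pred} (excess risk)}\label{app:pred}

If $m<C_0hT$, then $\varrho\ge c/T$, while $L_P(\I,\G)\le\tr(\G)/d\le2\kappa$. The claim follows in this case, so assume $m\ge C_0hT$.

\paragraph{Estimation.} A psd block matrix is at most $n$ times its block-diagonal part. Hence $\I\le\G\le\W_0$. Put $\EE_t=\hG_t-\G$ and $g_t=(\E\|\G\|_{\W_t}^2)^{1/2}$. Lemma~\ref{lem:proj}, applied conditionally on the earlier rounds, gives
\[
\E\|\EE_t\|_{\W_{t-1}}^2\le\beta g_{t-1}^2,\qquad\text{with }\beta\le\min\{1/16,\ CT\varrho\},
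\]
provided $C_0$ is large enough. Since $0\le\hG_t\le2\W_t$ and $\W_{t-1}\le2\W_t$,
\[
\|\G\|_{\W_t}\le\|\hG_t\|_{\W_t}+\|\EE_t\|_{\W_t}\le2\sqrt d+2\|\EE_t\|_{\W_{t-1}} .
\]
So $g_t\le2\sqrt d+g_{t-1}/2$. As $g_0\le\sqrt d$, every $g_t$ is at most $4\sqrt d$.

Unrolling the recursion gives
\[
\W_T-\G=2^{-T}(\W_0-\G)+\sum_{t=1}^T2^{t-1-T}\EE_t .
\]
We have $\W_T\ge\I$ and $\W_T\ge2^{t-1-T}\W_{t-1}$. In the norm $\|\cdot\|_{\W_T}$, the first term is therefore at most $2^{-T}n\kappa\sqrt d\le\sqrt d/m$, and the $t$th summand is at most $\|\EE_t\|_{\W_{t-1}}$. Thus
\begin{equation}\label{eq:self}
\E\|\hG-\G\|_{\hG}^2\le\big(\sqrt d/m+4T\sqrt{\beta d}\big)^2\le CT^3\varrho\,d .
\end{equation}
Also $\hG-\I=2^{-T}n\kappa\I+\sum_t2^{t-1-T}(\hG_t-\I)$. This shows that $\hG-\I\in\cC_s$ and $\bd(\hG)\le3\kappa\I$.

\paragraph{Prediction.} Fix $\hG$ and let $\y\sim\mathcal N(0,\G)$ be fresh. Put $\boldsymbol\Omega=\hG^{-1}$ and $\boldsymbol\Theta=\G^{-1}$. By \eqref{eq:loo}, the residual of the learned predictor at $\x_i$ is $\boldsymbol\Omega_{ii}^{-1}(\boldsymbol\Omega\y)_i$. Its conditional expectation given $\y_{-i}$ is the difference between the Bayes prediction and the learned prediction. Since $\E[(\boldsymbol\Theta\y)_i\mid\y_{-i}]=0$, that difference equals
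\[
\boldsymbol\Omega_{ii}^{-1}\,\E\big[((\boldsymbol\Omega-\boldsymbol\Theta)\y)_i\mid\y_{-i}\big].
\]
Now $\|\boldsymbol\Omega_{ii}^{-1}\|\le3\kappa$, so Jensen's inequality gives
\[
d\,L_P(\hG,\G)\le9\kappa^2\tr\big[(\boldsymbol\Omega-\boldsymbol\Theta)\G(\boldsymbol\Omega-\boldsymbol\Theta)\big].
\]
Let $\X=\boldsymbol\Omega^{1/2}\G\boldsymbol\Omega^{1/2}$. The last trace equals $\tr[\boldsymbol\Omega(\X-\I)^2\X^{-1}]$. Because $\G\ge\I$ we have $\boldsymbol\Omega\le\X$, so the trace is at most $\|\X-\I\|_F^2=\|\hG-\G\|_{\hG}^2$. Now apply \eqref{eq:self}. \qed

\section{Proof of Theorem~\ref{th:lower} (minimax lower bounds)}\label{app:lower}

The next lemma is used here and in Appendix~\ref{app:hard}.

\begin{lemma}[resolvents]\label{lem:res}
For $\A\ge0$ and $\B>0$, we have $\|(\I+\A)^{-1}-(\I+\B)^{-1}\|_F^2\le25\,d\,L_R(\A,\B)$.
\end{lemma}

\begin{proof}
Let $\W=(\A+\B)/2$ and write $\A=\W^{1/2}(\I+\Z)\W^{1/2}$. Then $\B=\W^{1/2}(\I-\Z)\W^{1/2}$ and $\|\Z\|_F^2=d\,L_R(\A,\B)$. Obtain $\Z_0$ from $\Z$ by setting to zero the eigenvalues of modulus above $1/2$. There are at most $4\|\Z\|_F^2$ of them. Define $\A_0,\B_0$ from $\Z_0$ in the same way.

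The matrix $(\I+\A)^{-1}-(\I+\A_0)^{-1}$ has operator norm at most one and rank at most $4\|\Z\|_F^2$. Its Frobenius norm is thus at most $2\|\Z\|_F$. The same holds for $\B$ and $\B_0$. Finally,
\[
(\I+\B_0)^{-1}-(\I+\A_0)^{-1}=2\,(\I+\A_0)^{-1}\W^{1/2}\,\Z_0\,\W^{1/2}(\I+\B_0)^{-1}.
\]
As $\W\le2\A_0$, we have $\|(\I+\A_0)^{-1}\W^{1/2}\|^2\le1/2$, and likewise for $\B_0$. So this difference has Frobenius norm at most $\|\Z\|_F$. Add the three bounds.
\end{proof}

We use Assouad's method \citep[Chapter~2]{t09} on a block diagonally dominant family. It resembles the families used for sparse covariance matrices by \citet{cz12}.

\paragraph{The family.} Let $a=\max(n,p)$, and call the two index sets of sizes $a$ and $\min(n,p)$ long and short. Set
\[
s'=\min\{s,\lfloor\min(n,p)/2\rfloor\},\qquad b=\lfloor\min(n,p)/(2s')\rfloor,\qquad N=as' .
\]
Then $N\ge h/6$ and $bN\ge d/4$. Choose $2b$ disjoint groups of $s'$ short indices. Each group determines $N$ coordinates of $\R^d$, labeled by a long index and a position in the group. Let $\J_j,\J_j':\R^N\to\R^d$, for $j\in\mathbb Z_b$, be these $2b$ coordinate embeddings.

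Fix an integer $1\le\Delta\le b$, and call $(j,k)$ an edge if $k-j\in\{0,\dots,\Delta-1\}$ modulo $b$. Put $\lambda=1/(5\Delta)$. Given symmetric $N\times N$ matrices with $\|\A_{jk}\|\le\lambda$, define
\[
\EE=\sum_{\text{edges }(j,k)}\big(\J_j\A_{jk}\J_k'^\top+\J_k'\A_{jk}\J_j^\top\big),\qquad\G=2\I+\EE .
\]
For one edge, dropping the subscripts,
\[
\lambda(\J\J^\top+\J'\J'^\top)+\J\A\J'^\top+\J'\A\J^\top=\frac12\sum_\pm(\J\pm\J')(\lambda\I\pm\A)(\J\pm\J')^\top .
\]
A vector in the range of $\J\pm\J'$, viewed as a matrix, consists of two blocks of rank at most $s'$ that agree up to sign. It therefore lies in $\cV_s$, and the right side lies in $\cC_s$. Summing over the edges, and repeating with $-\A_{jk}$, gives $\frac15\I\pm\EE\in\cC_s$. Hence $\|\EE\|\le1/5$ and $\I+\EE\in\cC_s$.

For each edge independently, let $\boldsymbol\Sigma_{jk}$ be a symmetric matrix with independent random signs where the two long indices differ, and zeros elsewhere. There is a universal $C_1$ such that $\|\boldsymbol\Sigma_{jk}\|\le C_1\sqrt N$ with probability at least $3/4$ \citep[Section~4.4]{v18}. Call such a matrix good. Set $\A_{jk}=\eta\boldsymbol\Sigma_{jk}$ if it is good and $\A_{jk}=0$ otherwise, where
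\[
\eta=\min\{\lambda/(C_1\sqrt N),\ c_1/\sqrt m\}
\]
and $c_1$ is a small universal constant. A nonzero entry of $\EE$ joins coordinates that differ in both their input and their output index. So $\bd(\EE)=0$, and we obtain a finite family $\mathcal G\subset\cK_{s,1}$ with a prior on it.

\paragraph{Frobenius loss.} There are at least $b\Delta N^2/4\ge d\Delta N/16$ independent signs. Fix one and condition on the others. With probability at least $1/2$, its matrix is good for both values of the sign. The two resulting covariances then differ in four entries, which equal $\eta$ in one and $-\eta$ in the other.

Their spectra lie in $[9/5,11/5]$. So the Kullback--Leibler divergence between the two laws of the data is at most $Cm\eta^2$, and for small $c_1$ their total variation distance is at most $1/2$. The mean squared error of any estimator of one of those four entries is then at least $c\eta^2$. Different signs govern different entries, so under the prior
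\begin{equation}\label{eq:assouad}
\E\|\hG-\G\|_F^2\ge c\,d\Delta N\eta^2\ge c\,d\min\{1/\Delta,\ \Delta N/m\}\ge c\,d\varrho .
\end{equation}
For the last step take $\Delta=\min\{b,\lceil\sqrt{m/N}\rceil\}$. The minimum is then at least $\frac12\min\{1,\sqrt{N/m},bN/m\}$. Since $\|\G\|_F^2\le5d$, the bound for $L_F$ follows.

\paragraph{Relative loss.} Given $\hG$, choose $\G_1\in\mathcal G$ so that $(\I+\G_1)^{-1}$ is nearest to $(\I+\hG)^{-1}$ in Frobenius norm. By the resolvent identity, the triangle inequality and Lemma~\ref{lem:res},
\[
\|\G_1-\G\|_F^2\le C\|(\I+\G_1)^{-1}-(\I+\G)^{-1}\|_F^2\le Cd\,L_R(\hG,\G).
\]
Apply \eqref{eq:assouad} to the estimator $\G_1$.

\paragraph{Prediction loss.} For $\G,\G_1\in\mathcal G$, write $\B=\B(\G)$ and $\B_1=\B(\G_1)$. The spectra of $2\G^{-1}$ and of its block-diagonal part lie in $[10/11,10/9]$, so $\|\B\|\le2/9$. We have
\[
(\I-\B)(\G-\G_1)=(\I-\B)\G-(\I-\B_1)\G_1+(\B-\B_1)\G_1 .
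\]
The first two terms on the right are block diagonal, by \eqref{eq:loo}. Taking the inner product with $\G-\G_1$, whose diagonal blocks vanish, gives $\|\G-\G_1\|_F\le3\|\B-\B_1\|_F$. Now choose $\G_1$ so that $\B_1$ is nearest to $\B(\hG)$. Since $\G\ge\I$, we get $\|\G_1-\G\|_F^2\le36\,d\,L_P(\hG,\G)$. Apply \eqref{eq:assouad} again.

\paragraph{Bounded rank.} The loss $L_F$ is symmetric in inputs and outputs, so assume $n\ge p$. Put $n_1=\min\{n,\lfloor r/2\rfloor\}$, $p_1=\min\{p,\lfloor r/n_1\rfloor\}$ and $s_1=\min\{s,n_1,p_1\}$. Then
\[
n_1,p_1\ge2,\qquad r/2\le n_1p_1\le r,\qquad s_1(n_1+p_1)\ge\min\{h,r\}/3 .
\]
Pad the family for $(n_1,p_1,s_1)$ with zeros. This gives the lower bound $c\min\{1,\sqrt{h/m},\sqrt{r/m},r/m\}$, in which the third term is redundant. \qed

\section{Proof of Theorem~\ref{th:hard} (hardness)}\label{app:hard}

We use two bounds from \citet{tr12}.
\begin{enumerate}
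\item[(v)] The average of $t$ independent, identically distributed symmetric $d\times d$ matrices of norm at most $a$ is within $x$ of its mean, in operator norm, with probability at least $1-2de^{-ctx^2/a^2}$.
\item[(vi)] Consider a sum of independent psd $p\times p$ matrices, each of norm at most $a$. If its mean is at most $\I$, then its norm exceeds $2$ with probability at most $p(e/4)^{1/a}$.
\end{enumerate}

\paragraph{Step 1: a learner is correlated with every term.} Let $\vv_l=\mathbf a_l\otimes\mathbf b_l$ for $l=1,\dots,d$, where all factors are independent uniform unit vectors in $\R^n$. Put
\[
\G_0=\sum_{l=1}^d\vv_l\vv_l^\top,\qquad\G=\I+\G_0 .
\]
From $\E\vv_l\vv_l^\top=\I/d$ we get $\E\|\I-\G_0\|_F^2=d-1$ and $\E\|\G\|_F^2\le5d$. Also $\tr\G=2d$.

The $i$th diagonal block of $\G_0$ is $\sum_l\mathbf a_l(i)^2\,\mathbf b_l\mathbf b_l^\top$, with mean $\I$. Since $\E\mathbf a_l(i)^4\le3/n^2$, we have $\E\|\bd(\G_0)-\I\|_F^2\le3n=o(d)$. With probability $1-o(1)$, all $\mathbf a_l(i)^2$ are at most $n^{-1/2}$. Applying (vi) to the terms truncated at this level shows that the event $\mathcal A=\{\G\in\cK_{1,2}\}$ has probability $1-o(1)$.

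Run the learner on $m$ samples from $\mathcal N(0,\G)$. We claim that its output yields, in polynomial time, a symmetric matrix $\PP$ with
\begin{equation}\label{eq:corr}
\|\PP\|\le4,\qquad\E\langle\PP,\I-\G_0\rangle\ge d/100
\end{equation}
for large $n$, provided $c_0$ is small enough.

Let $\Q=(\I+\G)^{-1}$, let $\Q_1=(\I+\G-\vv_1\vv_1^\top)^{-1}$, and put $\tau=\tr(\Q_1)/d$. Jensen's inequality gives $\tau\ge1/3$. By the Sherman--Morrison formula, $\vv_1^\top\Q\vv_1=x/(1+x)$ with $x=\vv_1^\top\Q_1\vv_1$. This function is concave and $\E[x\mid\Q_1]=\tau$. Hence
\[
\E[\vv_1^\top\Q\vv_1\mid\Q_1]\le\frac{\tau}{1+\tau}\le\tau-\frac1{12}.
\]
Also $\tr\Q\ge\tr\Q_1-1/2$. By symmetry among the $\vv_l$,
\begin{equation}\label{eq:Q}
\E\langle\Q,\I-\G_0\rangle\ge d/12-1/2 .
\end{equation}

If $L$ is $L_F$ or $L_R$, take $\PP=(\I+\hG)^{-1}$. We have $\|\PP-\Q\|_F\le\|\hG-\G\|_F$, and Lemma~\ref{lem:res} applies as well. In either case $\E\|\PP-\Q\|_F^2\le25c_0d+o(d)$, where the last term accounts for the complement of $\mathcal A$. The Cauchy--Schwarz inequality and \eqref{eq:Q} give \eqref{eq:corr}.

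If $L=L_P$, write $\B=\B(\G)$. The Bayes predictor has total squared error $\tr\G-\langle\B,\G\rangle$, so $0\le\langle\B,\G\rangle\le2d$. Any matrix $\B_1$ with zero diagonal blocks defines a competing predictor. Comparing the two errors gives
\[
\langle\B,\G\rangle\ge2\langle\B_1,\G\rangle-\|\B_1\|^2\tr\G .
\]
Take $\B_1=(\bd(\Q)-\Q)/6$, whose norm is at most $1/12$. Then by \eqref{eq:Q},
\[
\E\langle\B,\G\rangle\ge\tfrac13\,\E\langle\Q,\bd(\G_0)-\G_0\rangle-d/72\ge d/72-o(d).
\]
Since $\tr\B=0$, we have $\langle\B,\G\rangle=\langle-\B,\I-\G_0\rangle$. On $\mathcal A$, formula \eqref{eq:loo} gives $\|\B\|\le4$. Let $\PP_0$ be $-\B(\hG)$ with its singular values clipped at $4$. Clipping is a Frobenius projection, so $\|\PP_0+\B\|_F^2\le d\,L_P(\hG,\G)$ on $\mathcal A$. The complement of $\mathcal A$ contributes $o(d)$ to both $\E\langle\B,\G\rangle$ and $\E\langle\PP_0,\I-\G_0\rangle$. Therefore
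\[
\E\langle\PP_0,\I-\G_0\rangle\ge d/72-\sqrt{c_0}\,d-o(d),
\]
and the symmetric part $\PP$ of $\PP_0$ satisfies \eqref{eq:corr}.

The law of the learner's input depends on $\vv_1,\dots,\vv_d$ only through $\G$. So $\E\,\vv_l^\top\PP\vv_l$ is the same for every $l$, and \eqref{eq:corr} becomes
\begin{equation}\label{eq:gap}
\E\big[\tr(\PP)/d-\vv_1^\top\PP\vv_1\big]\ge1/100 .
\end{equation}

\paragraph{Step 2: detecting one product spike.} Suppose we are given $m\lceil\log^2d\rceil$ independent samples from either $\mathcal N(0,\I)$ or $\mathcal N(0,\I+\vv\vv^\top)$, where $\vv$ is an unknown unit product vector. Split them into batches of size $m$. For each batch independently, do the following.
\begin{enumerate}
\item Draw $\RR=\mathbf U\otimes\mathbf V$, with $\mathbf U,\mathbf V$ independent Haar orthogonal matrices. Draw $\vv_2,\dots,\vv_d$ as in Step~1.
\item Replace each sample $\y$ by $\RR\y+\sum_{l\ge2}\xi_l\vv_l$, with fresh standard Gaussians $\xi_l$.
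\item Run the learner, form $\PP$ as in Step~1, and set $\HH=(\tr(\PP)/d)\,\I-\RR^\top\PP\RR$.
\end{enumerate}
The matrices $\HH$ are independent and identically distributed, with norm at most $8$.

Without a spike, the learner's input is independent of $\RR$. Averaging $\RR^\top\PP\RR$ over $\mathbf U$ and $\mathbf V$ gives $(\tr(\PP)/d)\I$, so $\E\HH=0$. With a spike, $\vv_1=\RR\vv$ is a uniform product vector and we are in the situation of Step~1. By \eqref{eq:gap}, $\vv^\top(\E\HH)\vv\ge1/100$. By (v), testing whether the average of the matrices $\HH$ has operator norm above $1/200$ has error probability $o(1)$, uniformly in $\vv$.

\paragraph{Step 3: from tensors to samples.} Choose an integer $j\ge2$ with $2j\delta>1$. Consider tensor PCA of order $k=4j-1$ with $\alpha=1/8$, so that the signal strength is $\lambda=N^{j-3/8}$. Set $n=p=N^j$ and $M=N^{2j-1}$. Then $m\lceil\log^2d\rceil\le M$ for large $N$, and $\lambda^2=MN^{1/4}$.

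Reshape the tensor into an $M\times d$ matrix $\X$. It is either a standard Gaussian matrix, or such a matrix plus $\lambda\mathbf w\vv^\top$. Here $\mathbf w=\uu^{\otimes(2j-1)}$ is a unit vector and $\vv=\uu^{\otimes j}\otimes\uu^{\otimes j}$ is a unit product vector.

Draw independently a Haar orthogonal $M\times M$ matrix $\mathbf O$, a standard Gaussian $M\times d$ matrix $\Z'$, and a variable $\chi$ distributed as the length of a standard Gaussian vector in $\R^M$. Put $\omega=\min\{1,\chi/\lambda\}$ and form
\[
\omega\,\mathbf O\X+\sqrt{1-\omega^2}\,\Z' .
\]
Its noise part is standard Gaussian and independent of $(\chi,\mathbf O)$. Its signal part, if there is one, equals $\chi\mathbf O\mathbf w\vv^\top$ unless $\chi>\lambda$, an event of probability at most $N^{-1/4}$. The vector $\chi\mathbf O\mathbf w$ is standard Gaussian. So given $\uu$, up to total variation distance $o(1)$, the rows are $M$ independent samples from $\mathcal N(0,\I)$ or from $\mathcal N(0,\I+\vv\vv^\top)$, respectively. Step~2 distinguishes the two cases in polynomial time, which contradicts Conjecture~\ref{conj}. \qed

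\end{document}
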